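\documentclass[11pt]{amsart}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the total dimension of subspaces doing phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how large the subspaces must be if fewer than $2N-1$ of them do phase retrieval in $\R^N$. Let $q=2^{\lceil \log_2N\rceil}$. We first show that at least $q$ of the subspaces have dimension two or more, and that the dimensions add up to at least $2N+q-9$. For every $N\geq q/2+5$, we then construct $q+4$ planes and $2N-q-6$ lines which do phase retrieval. For these $N$, both bounds are therefore sharp up to additive constants. We also show that norm retrieval by at most $2N-2$ proper subspaces of prescribed dimensions is nowhere dense when the total dimension is less than $2N+q-9$. For $N\geq q/2+5$, this can fail at total dimension $2N+q+2$.
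\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

A frame, in the sense of Duffin and Schaeffer \cite{DS}, encodes a signal by a redundant list of inner products. In crystallography and optics, only the magnitudes of such measurements can be observed. Balan, Casazza, and Edidin \cite{BCE} asked which frames still determine the signal in this situation. The question was extended from vectors to subspaces in \cite{CCPW}, and the weaker problem of recovering only the norm was formulated in \cite{BCC}.

We write $[M]=\{1,\ldots,M\}$. We always assume that $N\geq2$ and that the measuring subspaces are non-zero. Lines and planes are subspaces of dimension one and two.

\begin{definition}
Let $P_i$ be the orthogonal projection onto a subspace $W_i$ of $\R^N$, $i\in[M]$. The family $\{W_i\}_{i=1}^M$ does \emph{phase retrieval} if the numbers $\|P_ix\|$ determine every $x\in\R^N$ up to sign. It does \emph{norm retrieval} if they always determine $\|x\|$. Its \emph{total dimension} is $\sum_{i=1}^M\dim(W_i)$.
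\end{definition}

Since $\|P_ix\|^2-\|P_iy\|^2=\langle P_i(x+y),x-y\rangle$, both properties have a bilinear description.

\begin{theorem}[\cite{E}, \cite{CC}]\label{crit}
The family $\{W_i\}_{i=1}^M$ fails phase retrieval if and only if there are non-zero $u,v\in\R^N$ with $\langle P_iu,v\rangle=0$ for all $i\in[M]$. It fails norm retrieval if and only if such $u,v$ exist with $\langle u,v\rangle\neq0$.
\end{theorem}

For lines, the minimal number of measurements is known.

\begin{theorem}[\cite{BCE}]
The least number of lines doing phase retrieval in $\R^N$ is $2N-1$.
\end{theorem}

Edidin \cite{E} proved that $2N-1$ generic proper subspaces of any prescribed dimensions do phase retrieval, and that fewer subspaces never suffice when $N=2^k+1$. On the other hand, phase retrieval in $\R^4$ can be done by six planes \cite{X}, and also by six hyperplanes \cite{BT}. These computer-verified examples are the only published ones we know with fewer than $2N-1$ subspaces. For even $N\geq4$, there are phase-retrieving systems of $2N-2$ symmetric matrices \cite{WX}, and Frick \cite{Fr} recently showed that they can be positive definite. Those matrices are not projections. Problem 2.12 of \cite{BT} asks both for the least number of subspaces and for their possible dimensions.

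Tran and Huynh studied this subject in terms of total dimension. One of their results is the following.

\begin{theorem}[{\cite[Theorem 3.11]{TH}}]\label{TH}
Subspaces of total dimension $2N-1$ which do phase retrieval in $\R^N$ have pairwise trivial intersections.
\end{theorem}

Following \cite{A}, they also consider the non-density of norm retrieval when the total dimension is less than $2N-1$.

In this paper, we show that for families of at most $2N-2$ subspaces, the relevant threshold is much larger than $2N-1$. It is governed by
\[q=2^{\lceil\log_2N\rceil},\]
the least power of two which is at least $N$. Among all families of at most $2N-2$ subspaces doing phase retrieval in $\R^N$, let $\nu(N)$ be the least number of members which are not lines, and let $\tau(N)$ be the least total dimension. We prove that, whenever $N\geq q/2+5$,
\begin{equation}\label{summary}
q\leq\nu(N)\leq q+4\quad\text{and}\quad 2N+q-9\leq\tau(N)\leq 2N+q+2.
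\end{equation}
Thus, saving a single measurement raises the total dimension from $2N-1$ to a number which oscillates between about $3N$ and about $4N$.

The paper is arranged as follows. In Section 2, we prove the lower bounds in \eqref{summary}, which hold for all $N$, and we strengthen Theorem \ref{TH}. Section 3 contains our main result, the construction giving the upper bounds. In Section 4, we apply both to norm retrieval.

\section{Properties of at most $2N-2$ subspaces doing phase retrieval}

A bilinear map $F$ is \emph{nonsingular} if $F(u,v)=0$ implies $u=0$ or $v=0$. The connection between such maps and phase retrieval was developed in \cite{WX}. We use three results from topology. The first is the Stiefel--Hopf condition; see also \cite[Theorem 1.1]{WX}.

\begin{theorem}[\cite{Ho}]\label{hopf}
If there is a nonsingular bilinear map $\R^a\times\R^b\to\R^m$, then $\binom mj$ is even whenever $m-b<j<a$.
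\end{theorem}

\begin{theorem}[\cite{G}]\label{gins}
If there is a nonsingular bilinear map $\R^r\times\R^r\to\R^m$ with $m>r$, then $\R P^{r-1}$ immerses in $\R^{m-1}$.
\end{theorem}

\begin{theorem}[\cite{D}]\label{davis}
If the binary expansion of $k\geq1$ contains $\alpha$ ones, then $\R P^{2(k+\alpha-1)}$ does not immerse in $\R^{4k-2\alpha}$.
\end{theorem}

We also need the following lemma, which adapts the complement property argument of \cite{BCE}.

\begin{lemma}\label{split}
Suppose that $\ell$ lines and $m$ further subspaces do phase retrieval in $\R^N$. If $1\leq a,b\leq N$ and $a+b\leq 2N-\ell$, then there is a nonsingular bilinear map $\R^a\times\R^b\to\R^m$.
\end{lemma}

\begin{proof}
Divide the lines into two groups of sizes at most $N-a$ and $N-b$. Choose a subspace $U$ of dimension $a$ orthogonal to the first group, and a subspace $V$ of dimension $b$ orthogonal to the second. The forms $\langle P_iu,v\rangle$ belonging to the lines vanish on $U\times V$. By Theorem \ref{crit}, the other $m$ forms give a nonsingular map on $U\times V$.
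\end{proof}

\begin{theorem}\label{lower}
Suppose that $\{W_i\}_{i=1}^M$ does phase retrieval in $\R^N$ and $M\leq 2N-2$. Then at least $q$ of the subspaces have dimension two or more, and
\[\sum_{i=1}^M\dim(W_i)\geq\max\{2q,\ 2N+q-9\}.\]
\end{theorem}

\begin{proof}
Let $\ell$ be the number of lines, let $m=M-\ell$, and put $p=q/2$. Then $p<N\leq2p$.

Assume that $m<q$. If $m<N$, set $j=m$. Otherwise $p<m<2p$, and we set $j=p$. In both cases $\binom mj$ is odd and $0\leq j,m-j\leq N-1$. Since $m+2\leq2N-\ell$, Lemma \ref{split} applies with $a=j+1$ and $b=m-j+1$. This contradicts Theorem \ref{hopf}. Hence $m\geq q$, and the total dimension is at least $2q$.

Now let $r=N-\lceil\ell/2\rceil$. By Lemma \ref{split}, there is a nonsingular bilinear map $\R^r\times\R^r\to\R^m$. We claim that
\[m-r\geq p-4.\]
This is clear if $r\leq p+4$. Otherwise, choose a power of two $j\geq1$ with $2j\leq r-p-3<4j$. Since $r\leq2p$, we have $j<p/2$, and the odd number $p+2j+3$ is less than $2p\leq m$. Restricting the map and applying Theorem \ref{gins}, we see that $\R P^{p+2j+2}$ immerses in $\R^{m-1}$. By Theorem \ref{davis} with $k=p/2+j$ and $\alpha=2$, it does not immerse in $\R^{2p+4j-4}$. Thus $m\geq2p+4j-2$, while $r\leq p+4j+2$. This proves the claim.

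Finally, $\ell\geq2(N-r)-1$, and so
\[\sum_{i=1}^M\dim(W_i)\geq\ell+2m\geq2N-1+2(m-r)\geq2N+q-9.\qedhere\]
\end{proof}

As a consequence, the subspaces in Theorem \ref{TH} can only be lines.

\begin{corollary}
If subspaces of total dimension $2N-1$ do phase retrieval in $\R^N$, then all of them are lines.
\end{corollary}

\begin{proof}
Otherwise there are at most $2N-2$ of them, and their total dimension is at least $2q\geq2N$.
\end{proof}

\section{Phase retrieval by lines and planes}

In this section, we show that Theorem \ref{lower} is sharp up to additive constants when $N\geq q/2+5$. We identify signals with real polynomials. Polynomial multiplication is the classical source of nonsingular bilinear maps, and the device of replacing one of its coordinates by another form appears in \cite[Lemma 4.1]{Fr}. Here the measurements must be orthogonal projections of rank at most two, with as many as possible of rank one.

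Our measurements will force the product of two polynomials to lie very close to a fixed two-dimensional space. They will be almost linearly dependent, and the error in this dependence will supply one more bilinear form, which we can prescribe. The first lemma produces that form. We write $\ii=\sqrt{-1}$, and $f_j$ denotes the coefficient of $w^j$ in $f\in\C[w]$.

\begin{lemma}\label{local}
Let $p\geq4$ be a power of two. There are a polynomial $T\in\C[w]$ of degree at most two and a symmetric complex bilinear form $B$ on $\C[w]$ such that $\re B(U,V)\neq0$ whenever
\begin{equation}\label{fact}
UV=cw^{p+1}-\bar c\,T,\qquad c\in\C\setminus\{0\},\qquad \deg U,\ \deg V\leq p-1.
\end{equation}
\end{lemma}

\begin{proof}
Put $h=p/2$. Dividing $U$ by $|c|$, we may assume that $|c|=1$. We first examine $T=w$ and then perturb it.

\smallskip
\noindent\emph{Step 1.} Call $(U,V)$ a \emph{model pair} if it satisfies \eqref{fact} with $T=w$ and $|c|=1$, and $U=wE$ with $E$ monic. Its \emph{type} is $a=\deg E$, so $1\leq a\leq p-2$. The model pairs form a compact set.

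Choose $\omega$ with $\omega^h=\bar c$, and let $\widetilde U,\widetilde V$ be the monic scalar multiples of $U(\omega w),V(\omega w)$. Since $U(\omega w)V(\omega w)=\omega^{h+1}w(w^p-1)$, we have
\[U_iV_j=\widetilde U_i\widetilde V_j\quad\text{whenever } i+j=h+1.\]
There are finitely many monic factorizations of $w(w^p-1)$. Hence these products take only finitely many values on the set of model pairs.

A primitive $p$-th root of unity $\xi$ has minimal polynomial $w^h+1$. So there is a ring homomorphism $\mathbb Z[\xi]\to\mathbb Z/2\mathbb Z$ with $\xi\mapsto1$. It sends $\widetilde U$ to $w(1+w)^a$ and $\widetilde V$ to $(1+w)^{p-a}$. Since $\binom jh$ is odd for $h\leq j<p$, it follows that
\[U_{h+1}V_0\neq0\ \text{ if } a\geq h,\qquad U_1V_h\neq0\ \text{ if } a\leq h.\]
Note also that $U_0=0$, and that $U_h=0$ if $a\leq h-2$. Therefore, for all but finitely many real $t$, the form
\[B_0(f,g)=f_0g_{h+1}+f_{h+1}g_0+t(f_1g_h+f_hg_1)\]
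is non-zero on every model pair of type $a\neq h-1$. Fix such a $t$. Then fix a non-real $\gamma$ with $|\gamma|=1$ such that
\begin{equation}\label{gamma}
\re(\gamma B_0(U,V))\neq0\ \text{ if } a\neq h-1,\qquad \re(\gamma U_1V_h)\neq0\ \text{ if } a=h-1.
\end{equation}
Both expressions take finitely many values on the set of all model pairs.

\smallskip
\noindent\emph{Step 2.} We prepare two more forms for the type $h-1$. Let $\mathcal P$ be the space of polynomials of degree at most $h+1$. We claim that there are symmetric bilinear forms $C,C'$ on $\mathcal P$ such that
\begin{equation}\label{decomp}
C((w^2+1)f,g)+C'(wf,g)=\ii\gamma f_0g_h
\end{equation}
whenever $\deg f\leq h-1$ and $g\in\mathcal P$. In fact, every bilinear form in $(f,g)$ can be written in this way. To see this, identify $f\otimes g$ with $f(s)g(t)$. If a polynomial $\Phi(s,t)$ is annihilated by all possible left-hand sides, then $(s^2+1)\Phi$ and $s\Phi$ are both antisymmetric in $s,t$. This gives $\big(t(s^2+1)-s(t^2+1)\big)\Phi=0$, so $\Phi=0$. The claim follows by duality.

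For $f,g\in\mathcal P$, define
\[f^*(w)=w^{h+1}\overline{f(1/\bar w)},\qquad C^*(f,g)=\overline{C(f^*,g^*)}.\]
Then $C^*$ is symmetric and bilinear, and with the same notation $B_0^*=B_0$. Put
\[B_1=C+C^*,\qquad B_2=-2\ii(\im\gamma)C'.\]

Let $(U,V)$ be a model pair of type $h-1$, and set $Z=(w^2+1)E$. All zeros of $E$ and $V$ lie on the unit circle. Hence $U^*=\alpha U$, $Z^*=\alpha Z$, and $V^*=\beta V$ for some scalars $\alpha,\beta$. Since $U^*V^*=-UV$, we have $\alpha\beta=-1$. Consequently, for $f\in\{U,Z\}$,
\begin{equation}\label{imag}
\re B_0(f,V)=0,\qquad B_1(f,V)=2\ii\im C(f,V).
\end{equation}
Combining this with \eqref{decomp} for $(f,g)=(E,V)$, we get
\begin{equation}\label{gain}
\re\big(\bar\gamma B_1(Z,V)+B_2(U,V)\big)=2(\im\gamma)\re(\gamma U_1V_h).
\end{equation}

\smallskip
\noindent\emph{Step 3.} Let $\delta>0$ be small and put $\sigma=\delta\bar\gamma$. Define operators on $\mathcal P$ by
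\[Df=\Big(w^2-\frac1{p+1}\Big)\frac{df}{dw}-(h+1)wf,\qquad \Theta=I+\sigma D.\]
Let $\pi:\C[w]\to\mathcal P$ be truncation, and set
\begin{align*}
T&=w-\sigma p\Big(w^2-\frac1{p+1}\Big),\\
B(f,g)&=\big(\gamma B_0+\delta^{1/2}B_1+\delta^{3/2}B_2\big)(\Theta^{-1}\pi f,\Theta^{-1}\pi g).
\end{align*}

Suppose that $(\widehat U,\widehat V)$ satisfies \eqref{fact} for this $T$, with $|c|=1$. Interchanging the factors, or multiplying them by reciprocal scalars, does not change $B(\widehat U,\widehat V)$. The zeros of $cw^{p+1}-\bar cw$ are simple. So we may assume that $(\widehat U,\widehat V)=(U,V)+O(\delta)$ for a model pair with the same $c$ and the same degrees. By compactness, all our estimates are uniform in the pair. If its type is not $h-1$, then
\[\re B(\widehat U,\widehat V)=\re(\gamma B_0(U,V))+O(\delta^{1/2}),\]
which is non-zero for small $\delta$ by \eqref{gamma}.

Now suppose that the type is $h-1$. From $UV=cw^{p+1}-\bar cw$ and $ZV=(w^2+1)(cw^p-\bar c)$, we compute
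\[(DU+Z)V+U\,DV=\bar c\,p\Big(w^2-\frac1{p+1}\Big).\]
Thus $\Theta(U+\sigma Z)\cdot\Theta V=\widehat U\widehat V+O(\delta^2)$. Put
\[f=\widehat U-\Theta(U+\sigma Z),\qquad g=\widehat V-\Theta V.\]
After multiplying $\widehat U,\widehat V$ by reciprocal scalars $1+O(\delta)$, we have $f_h=0$. Since $f,g=O(\delta)$, we obtain $fV+Ug=O(\delta^2)$. The polynomials $U,V$ are coprime and $\deg V=h+1$, so the kernel of $(f,g)\mapsto fV+Ug$ on $\mathcal P\times\mathcal P$ is spanned by $(U,-V)$. As $U_h=1$, this map is injective on the subspace $f_h=0$. Hence $f,g=O(\delta^2)$.

It follows that
\[B(\widehat U,\widehat V)=\big(\gamma B_0+\delta^{1/2}B_1+\delta^{3/2}B_2\big)(U+\delta\bar\gamma Z,V)+O(\delta^2).\]
By \eqref{imag} and \eqref{gain}, the real part equals
\[\re(\gamma B_0(U,V))+2\delta^{3/2}(\im\gamma)\re(\gamma U_1V_h)+O(\delta^2).\]
The first term takes finitely many values. The coefficient of $\delta^{3/2}$ takes finitely many values, all non-zero. So for sufficiently small $\delta$, the sum never vanishes.
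\end{proof}

Let $\mathcal F_d$ denote the space of real homogeneous polynomials of degree $d$ in $X,Y$. Put $J(X,Y)=(-Y,X)$ and $f^\sharp=f\circ J$. In even degrees, $f^{\sharp\sharp}=f$. Define
\[\mathcal G=\{g\in\mathcal F_2: g^\sharp=-g\}=\spn\{X^2-Y^2,\ XY\}.\]
Every non-zero element of $\mathcal G$ is a product of two real linear forms.

\begin{lemma}\label{interp}
Let $d\geq2$ be even, and let $H\in\mathcal F_{d-2}$ be coprime to $H^\sharp$. Let $s_1,\ldots,s_j\in\R^2$ be unit vectors such that no two of the $2j$ vectors $s_i,Js_i$ are parallel.
\begin{enumerate}
\item If $j\leq d$, then the functionals $f\mapsto(fH^\sharp-f^\sharp H)(s_i)$, $i\in[j]$, are linearly independent on $\mathcal F_d$.
\item If $j=d-1$ and $f\in\mathcal F_d$ satisfies $(fH^\sharp+f^\sharp H)(s_i)=0$ for all $i\in[j]$, then $f\in H\mathcal G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By adding vectors, we may assume that $j=d$. If all the functionals vanish at $f$, then $fH^\sharp-f^\sharp H$ vanishes at every $s_i$ and $Js_i$. It has degree $2d-2$, so it is zero. Thus $f=Hg$ with $g\in\mathcal F_2$ and $g^\sharp=g$, which makes $g$ a multiple of $X^2+Y^2$. Since $\dim\mathcal F_d=d+1$, the $d$ functionals are independent.

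(2) The form $\Phi=fH^\sharp+f^\sharp H$ satisfies $\Phi^\sharp=\Phi$ and vanishes at the $2d-2$ vectors $s_i,Js_i$. Moreover, $J(\ii,1)=\ii(\ii,1)$, so $\Phi(\ii,1)=\ii^{2d-2}\Phi(\ii,1)=-\Phi(\ii,1)$. This additional zero forces $\Phi=0$. Hence $f=Hg$ with $g^\sharp=-g$.
\end{proof}

For the next lemma and theorem, let $p$ be a power of two with $p+5\leq N\leq2p$. Thus $p\geq8$ and $q=2p$. We put
\[n=N-1,\qquad m=2p+4,\qquad \ell=2n-m,\qquad R=X^2+4Y^2.\]
Note that $\ell$ is even and $\ell\geq4$. Fix $0<\theta_1<\cdots<\theta_m<\pi/4$, and let $s_i=(\cos\theta_i,\sin\theta_i)$.

A \emph{kernel of degree $d$} is a function $K(s,t)=\langle Gv_d(s),v_d(t)\rangle$ on $\R^2\times\R^2$, where $v_d$ lists the monomials of degree $d$ and $G$ is a real symmetric matrix. It is \emph{positive definite} if $G$ is. Equivalently, $K(s,t)=\sum_jf_j(s)f_j(t)$ for a spanning set $\{f_j\}$ of $\mathcal F_d$. If $K$ is positive definite of degree $n-2$, this description shows that $\langle s,t\rangle^2K(s,t)$ is positive definite of degree $n$. Let $G$ be the matrix of the latter kernel, and define $\varphi_K(s)=G^{1/2}v_n(s)\in\R^N$. Then
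\begin{equation}\label{gram}
\langle\varphi_K(s),\varphi_K(t)\rangle=\langle s,t\rangle^2K(s,t).
\end{equation}
In particular, $\varphi_K(s)\perp\varphi_K(Js)$.

\begin{lemma}\label{base}
There are a product $A$ of $\ell$ pairwise non-proportional real linear forms, non-zero at every $s_i$ and $Js_i$, and a positive definite kernel $K$ of degree $n-2$ with the following properties.
\begin{enumerate}
\item Put $\rho_i=(AR^{p+1})(Js_i)/(AR^{p+1})(s_i)$. The functionals
\[f\mapsto f(Js_i)-\rho_if(s_i),\qquad i\in[m],\]
are linearly independent on $\mathcal F_{2n-4}$ and vanish at $k(s)=K(s,s)$.
\item Let $W_i=\spn\{\varphi_K(s_i),\varphi_K(Js_i)\}$. A symmetric matrix which commutes with the orthogonal projections onto $W_1,\ldots,W_m$ is a multiple of the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_0=X^{\ell-4}R^{p+1}\in\mathcal F_{2n-6}$, which is coprime to $H_0^\sharp$. For $H\in\mathcal F_{2n-6}$, consider the following equations for $k\in\mathcal F_{2n-4}$:
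\begin{equation}\label{weights}
k(s_i)H(Js_i)=k(Js_i)H(s_i),\qquad i\in[m].
\end{equation}
For $H=H_0$, they are independent by Lemma \ref{interp}(1), and $(X^2+Y^2)H_0$ is a solution. If $\ell=4$, this solution is positive on the unit circle. If $\ell\geq6$, it is positive except at $\pm s_0$, where $s_0=(0,1)$. In that case, Lemma \ref{interp}(1) applied to $s_0,\ldots,s_m$ gives a solution with value $1$ at $s_0$. Adding a small positive multiple of it, we again obtain a positive solution.

Independence, and hence the existence of a positive solution, persists for $H$ near $H_0$. Take $H=A_1R^{p+1}$, where $A_1$ is a product of real linear forms close to $X^{\ell-4}$, chosen so that
\[A=XY(X^2-Y^2)A_1\]
has no repeated factor. For $\ell=4$, take $A_1=1$. Since $XY(X^2-Y^2)$ is fixed by $\sharp$, we have $\rho_i=H(Js_i)/H(s_i)$.

Let $k$ be a positive solution of \eqref{weights}. For small $\eta>0$, the binary form $k-\eta(X^2+Y^2)^{n-2}$ is non-negative, and so it is a sum of squares $\sum_jf_j^2$. Then
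\[K(s,t)=\eta\langle s,t\rangle^{n-2}+\sum_jf_j(s)f_j(t)\]
is positive definite and satisfies (1).

To arrange (2), we add $\det(s,t)^2K'(s,t)$ to $K$, where $K'$ is a small kernel of degree $n-4$. This does not change $k$. Normalize the two given spanning vectors of each $W_i$, and let $G_i$ be the $2\times2$ matrix of inner products between these orthonormal bases of $W_1$ and $W_i$. Since $n-4\geq5$, the values of $K'$ on pairs taken from six pairwise non-parallel vectors can form any symmetric matrix. By \eqref{gram}, for distinct $i,j\geq2$, the affine map $K'\mapsto(G_i,G_j)$ is therefore onto. So for a generic small $K'$, every $G_i$ is invertible, and $G_2G_2^T$ does not commute with $G_3G_3^T$.

Suppose that a symmetric matrix $Z$ commutes with all the projections $P_i$ onto $W_i$. Its restriction to $W_1$ commutes with the restrictions of $P_1P_2P_1$ and $P_1P_3P_1$, whose matrices are $G_2G_2^T$ and $G_3G_3^T$. The matrices commuting with a non-scalar symmetric $2\times2$ matrix commute with each other. Hence $Z$ acts on $W_1$ as a scalar. It acts as the same scalar on $W_i=P_iW_1$ for every $i$. These planes span $\R^N$ because $2m>n$, and (2) follows.
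\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
Let $q=2^{\lceil\log_2N\rceil}$, and suppose that $N\geq q/2+5$. Then there are $q+4$ planes and $2N-q-6$ lines which together do phase retrieval in $\R^N$. This family has $2N-2$ members and total dimension $2N+q+2$.
\end{theorem}

\begin{proof}
Fix $T,B$ as in Lemma \ref{local}, and $A,K,k,\rho_i$ as in Lemma \ref{base}. Let $a_1,\ldots,a_\ell$ be pairwise non-parallel unit vectors at which $A$ vanishes. The construction depends on a small parameter $\lambda\geq0$, and we put $\epsilon=\lambda^{p-1}$. All estimates refer to $\lambda\to0$.

\smallskip
\noindent\emph{Step 1: a two-dimensional space of products.} For a form $f$, let $f[j]$ be the coefficient of $z^j$ in $f(2\ii+z,1)$. Put
\[\Lambda_0=AR^{p+1}\mathcal G\subset\mathcal F_{2n}.\]
The polynomial $R(\cdot,1)$ has a simple zero at $2\ii$, while $A$ and the non-zero elements of $\mathcal G$ do not vanish at $(2\ii,1)$. Hence $f[j]=0$ for $f\in\Lambda_0$ and $j\leq p$, and $f\mapsto f[p+1]$ is a real-linear bijection from $\Lambda_0$ to $\C$. Denote its inverse by $c\mapsto g_{0,c}$.

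By Hermite interpolation at $\pm2\ii$, the map $f\mapsto(f[0],f[1],f[2])$ takes $A\mathcal F_m$ onto $\C^3$. Using a fixed right inverse, we find forms $g_{\lambda,c}\in A\mathcal F_m$, real-linear in $c$, such that
\[g_{\lambda,c}=g_{0,c}+O(\epsilon|c|),\qquad g_{\lambda,c}[j]=-\bar c\,\lambda^{p+1-j}T_j\quad(j=0,1,2).\]
They form a two-dimensional space $\Lambda_\lambda$. Comparing coefficients shows that, for $\lambda>0$ and bounded $c$,
\begin{equation}\label{rescale}
\lambda^{-p-1}g_{\lambda,c}(2\ii+\lambda w,1)=cw^{p+1}-\bar c\,T(w)+O(\lambda).
\end{equation}

\smallskip
\noindent\emph{Step 2: lines and planes.} Put $\Gamma_\lambda(s)=(g_{\lambda,1}(s),g_{\lambda,\ii}(s))\in\R^2$. At $s=(\cos\theta,\sin\theta)$, the vector $\Gamma_0(s)$ is $(AR^{p+1})(s)$ times a fixed invertible linear image of $(\cos2\theta,\sin2\theta)$. Thus $\Gamma_0(Js_i)=-\rho_i\Gamma_0(s_i)\neq0$, and the function $t\mapsto\det(\Gamma_0(s_i),\Gamma_0(t))$ on the circle has a simple zero at $Js_i$. So there are unit vectors $t_i=Js_i+O(\epsilon)$ and numbers $\rho_i(\lambda)=\rho_i+O(\epsilon)$ with
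\[g(t_i)=-\rho_i(\lambda)g(s_i)\quad\text{for all } g\in\Lambda_\lambda,\ i\in[m].\]
By the independence in Lemma \ref{base}(1), there is $k_\lambda=k+O(\epsilon)$ in $\mathcal F_{2n-4}$ with $k_\lambda(t_i)=\rho_i(\lambda)k_\lambda(s_i)$ for all $i\in[m]$. Therefore, the $2n$ functionals
\[L_i(f)=\frac{f(s_i)}{k_\lambda(s_i)}+\frac{f(t_i)}{k_\lambda(t_i)}\quad(i\in[m]),\qquad L_{m+j}(f)=\frac{f(a_j)}{k_\lambda(a_j)}\quad(j\in[\ell])\]
on $\mathcal F_{2n}$ all vanish on $\Lambda_\lambda$.

Every element of $\mathcal F_{2n-4}$ is the diagonal of a kernel of degree $n-2$. So we can choose a positive definite kernel $K_\lambda=K+O(\epsilon)$ with $K_\lambda(s,s)=k_\lambda(s)$. For unit $s$, the vector $\psi(s)=\varphi_{K_\lambda}(s)/\sqrt{k_\lambda(s)}$ has norm one. Define
\[S_i=\psi(s_i)\psi(s_i)^T+\psi(t_i)\psi(t_i)^T,\qquad S_{m+j}=\psi(a_j)\psi(a_j)^T\]
for $i\in[m]$ and $j\in[\ell]$. For $i\in[2n]$, let $P_i$ be the orthogonal projection onto the range of $S_i$. By \eqref{gram}, we have $\langle\psi(s_i),\psi(t_i)\rangle=O(\epsilon^2)$. Hence these ranges are $m$ planes and $\ell$ lines, and $P_i=S_i+O(\epsilon^2)$.

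For $x\in\R^N$, define $u_x\in\mathcal F_n$ by $u_x(s)=\langle x,\varphi_{K_\lambda}(s)\rangle$. Then
\begin{equation}\label{product}
\langle S_ix,y\rangle=L_i(u_xu_y)\quad\text{for all } i\in[2n].
\end{equation}

\smallskip
\noindent\emph{Step 3: the linear relation.} Let $\lambda=0$, and omit any one of $L_1,\ldots,L_m$. Suppose that $f$ is annihilated by the remaining $2n-1$ functionals. Then $f=Af_1$ with $f_1\in\mathcal F_m$, and
\[f_1(s_i)R(Js_i)^{p+1}+f_1(Js_i)R(s_i)^{p+1}=0\]
for $m-1$ indices $i$. By Lemma \ref{interp}(2), $f\in\Lambda_0$. Since $\dim\mathcal F_{2n}=2n+1$, these $2n-1$ functionals are independent.

They remain independent for small $\lambda$, and so they form a basis of the annihilator of $\Lambda_\lambda$. This has two consequences. First, there is a constant $C_0$, independent of $\lambda$, such that
\begin{equation}\label{dist}
\operatorname{dist}(f,\Lambda_\lambda)\leq C_0\max_i|L_i(f)|\quad\text{for all } f\in\mathcal F_{2n}.
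\end{equation}
Second, there is a unique relation $\sum_ib_iL_i=0$ with $b_1=1$. Its coefficients are continuous at $\lambda=0$, and there $b_i\neq0$ for every $i\in[m]$. By \eqref{product}, we have $\sum_ib_iS_i=0$, and so
\begin{equation}\label{relation}
\sum_{i=1}^{2n}b_iP_i=O(\epsilon^2).
\end{equation}

\smallskip
\noindent\emph{Step 4: the additional form.} Consider the map $\Psi(b,P)=\sum_ib_iP_i$, defined on real coefficients and on orthogonal projections of the above ranks, with values in the symmetric matrices. We claim that $\Psi$ is a submersion at the point $(b,P)$ given by $\lambda=0$.

Indeed, let a symmetric matrix $Z$ be orthogonal to the range of the derivative. Rotating $P_i$, where $i\in[m]$, gives $b_i\tr(\Omega(P_iZ-ZP_i))=0$ for every skew-symmetric $\Omega$. Hence $Z$ commutes with $P_i$. By Lemma \ref{base}(2), $Z$ is a multiple of the identity. Varying $b_1$ gives $\tr(ZP_1)=0$, so $Z=0$. This proves the claim.

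Put $\widetilde u_x(w)=u_x(2\ii+\lambda w,1)$, and define a real symmetric matrix $Q_\lambda$ by
\[\langle Q_\lambda x,y\rangle=\re B(\widetilde u_x,\widetilde u_y).\]
It stays bounded as $\lambda\to0$. By \eqref{relation} and the local normal form of a submersion, there are coefficients $b_i'$ and orthogonal projections $P_i'$, of the same ranks as $P_i$, such that
\begin{equation}\label{final}
P_i'=P_i+O(\epsilon^2),\qquad \sum_{i=1}^{2n}b_i'P_i'=\epsilon^2Q_\lambda.
\end{equation}

\smallskip
\noindent\emph{Step 5: phase retrieval.} We show that $\{P_i'\}_{i=1}^{2n}$ does phase retrieval for all small $\lambda>0$. If not, then along a sequence $\lambda\to0$ there are unit vectors $x,y$, depending on $\lambda$, with $\langle P_i'x,y\rangle=0$ for all $i$. By \eqref{product} and \eqref{final},
\[\re B(\widetilde u_x,\widetilde u_y)=0,\qquad L_i(u_xu_y)=O(\epsilon^2)\quad\text{for all } i.\]
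By \eqref{dist}, we have $u_xu_y=g_{\lambda,c_\lambda}+O(\epsilon^2)$ for some $c_\lambda\in\C$. On polynomials of bounded degree, the coefficient norms $\|fg\|$ and $\|f\|\|g\|$ are comparable. Hence $\|u_xu_y\|$ is bounded above and away from zero, and we may assume that $c_\lambda\to c\neq0$.

Set
\[U_\lambda=\widetilde u_x/\|\widetilde u_x\|,\qquad V_\lambda=\lambda^{-p-1}\|\widetilde u_x\|\,\widetilde u_y.\]
Then $\re B(U_\lambda,V_\lambda)=0$. Since $\epsilon^2\lambda^{-p-1}=\lambda^{p-3}\to0$, formula \eqref{rescale} gives $U_\lambda V_\lambda\to cw^{p+1}-\bar c\,T$. In particular, $V_\lambda$ is bounded. Passing to a subsequence, we obtain limits $U,V$ with
\[UV=cw^{p+1}-\bar c\,T,\qquad \re B(U,V)=0.\]
By Hurwitz's theorem, for small $\lambda$ the polynomial $u_x(\cdot,1)$ has at least $\deg U$ zeros near $2\ii$, counted with multiplicity. This polynomial is real and non-zero, and its degree is at most $n\leq2p-1$. So it has at most $p-1$ zeros in the open upper half-plane. Thus $\deg U\leq p-1$, and likewise $\deg V\leq p-1$. This contradicts Lemma \ref{local} and completes the proof.
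\end{proof}

\begin{example}
Let $N=2^k$ with $k\geq4$. Then $N+4$ planes and $N-6$ lines can do phase retrieval in $\R^N$. By Theorem \ref{lower}, every phase-retrieving family of at most $2N-2$ subspaces has at least $N$ members which are not lines. The least total dimension of such a family lies between $3N-9$ and $3N+2$.
\end{example}

\begin{remark}
Theorems \ref{lower} and \ref{main} prove \eqref{summary}. We have not determined the exact values of $\nu(N)$ and $\tau(N)$ within these ranges. Theorem \ref{main} omits the dimensions $N=q/2+j$ with $1\leq j\leq4$. For $j=1$, no family of $2N-2$ subspaces does phase retrieval \cite{E}. For $j=2,3,4$, Theorem \ref{lower} shows that such a family contains at most $2j-2$ lines, but our construction does not apply.
\end{remark}

\section{Norm retrieval by subspaces of prescribed dimensions}

Fix integers $1\leq k_1,\ldots,k_M\leq N-1$. Let $\mathcal X$ be the manifold of all families $\{P_i\}_{i=1}^M$ of orthogonal projections on $\R^N$ with ranks $k_1,\ldots,k_M$. In \cite{BCC}, the authors show that a frame does phase retrieval exactly when all of its invertible images do norm retrieval. The following proposition is a related statement for perturbations of subspaces.

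\begin{proposition}\label{interior}
A family lies in the interior of the set of norm-retrieving families in $\mathcal X$ if and only if it does phase retrieval.
\end{proposition}

\begin{proof}
By Theorem \ref{crit} and compactness of the sphere, phase retrieval is an open condition. This gives one direction.

Conversely, suppose that $\langle P_iu,v\rangle=0$ for all $i$, where $u,v$ are unit vectors. If $\langle u,v\rangle\neq0$, the family itself fails norm retrieval. So assume that $u\perp v$, put $e_\pm=(u\pm v)/\sqrt2$, and consider
\[f(P)=2\langle Pu,v\rangle=\|Pe_+\|^2-\|Pe_-\|^2\]
on the projections of rank $k_i$. We claim that $f$ takes both signs arbitrarily near $P_i$. This is clear unless $P_i$ is a critical point. In that case, $P_i$ commutes with $e_+e_+^T-e_-e_-^T$. Since $f(P_i)=0$, the vectors $e_\pm$ lie both in the range or both in the kernel of $P_i$. Choose $z\neq0$ in the other of these two spaces. Small rotations in $\spn\{z,e_+\}$ and in $\spn\{z,e_-\}$ change $f$ in opposite directions, which proves the claim.

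Choose any connected neighborhoods of the $P_i$. For small $t\neq0$, the function $P\mapsto\langle Pu,v+tu\rangle$ still takes both signs on each of them, and so it has a zero $Q_i$ in each. Since $\langle u,v+tu\rangle=t\neq0$, the family $\{Q_i\}_{i=1}^M$ fails norm retrieval.
\end{proof}

\begin{theorem}\label{dense}
Let $M\leq2N-2$.
\begin{enumerate}
\item If fewer than $q$ of the $k_i$ exceed one, or if
\[\sum_{i=1}^Mk_i<\max\{2q,\ 2N+q-9\},\]
then the norm-retrieving families are nowhere dense in $\mathcal X$.
\item If $N\geq q/2+5$, then there are $k_1,\ldots,k_{2N-2}\in\{1,2\}$ with sum $2N+q+2$ for which the norm-retrieving families contain a non-empty open subset of $\mathcal X$.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (1), the set of norm-retrieving families has empty interior by Theorem \ref{lower} and Proposition \ref{interior}. It is semialgebraic by the Tarski--Seidenberg theorem. Hence it has smaller dimension than $\mathcal X$, and so does its closure. Part (2) follows from Theorem \ref{main} and Proposition \ref{interior}.
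\end{proof}

Part (1) includes the whole range $\sum_ik_i<2N-1$ considered in \cite{A, TH}. In that range, Theorems 3.15 and 3.20 of \cite{TH} also assert that every failure of norm retrieval persists under small perturbations. We have not used this assertion, and the following example shows that it does not hold in general.

\begin{example}
In $\R^3$, consider the four lines spanned by
\[e_1,\qquad e_1+te_2,\qquad e_1+e_2,\qquad e_3.\]
For $0<t<1$, the first three do phase retrieval in $\spn\{e_1,e_2\}$, so the four lines do norm retrieval in $\R^3$. For $t=0$, the vectors $(1,0,0)$ and $(1,-2,0)$ have the same measurements and different norms.
\end{example}

\end{document}
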